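# A Direct Proof of Necessary Conditions for Mixed Constrained Control Problems Under a Mangasarian-Fromovitz Assumption on Nearly Active Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the Unmaximized Hamiltonian Inclusion (UHI) type conditions stated by de Pinho (2005) for problems with Lipschitz dynamics, uniformly smooth mixed constraints and data measurable in time. The multipliers are limits of the normalized residuals of a penalty function. No earlier maximum principle and no implicit function theorem is used.

One hypothesis has to be corrected. The 2005 statement imposes a uniform Mangasarian-Fromovitz condition on the active constraints only, and a scalar example shows that this statement is false. We prove all of its conclusions when the condition also covers the constraints whose slack is at most some arbitrarily small $\eta>0$. No weaker addition to the original condition suffices, if it is expressed through the constraint values and control gradients along the minimizer.

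## I. INTRODUCTION

Necessary conditions for nonsmooth control problems with mixed constraints are usually obtained by reduction. The constraints are absorbed into the dynamics, and a theorem for standard problems or for differential inclusions is then applied. Much of the work thus lies in the theorem being quoted. Here we argue directly for the problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1))\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t)) &\text{a.e.}\\
0=b(t,x(t),u(t)) &\text{a.e.}\\
0\ge g(t,x(t),u(t)) &\text{a.e.}\\
(x(0),x(1))\in C,
\end{cases}
$$

where $t\in[0,1]$, $x\in\mathbb R^n$, $u\in\mathbb R^k$, and $f$, $b$, $g$ take values in $\mathbb R^n$, $\mathbb R^{m_b}$, $\mathbb R^{m_g}$. Either $m_b$ or $m_g$ may be zero.

Our subject is Theorem 5.1 of de Pinho [1]. It asserts a weak maximum principle for $(P)$ under a Mangasarian-Fromovitz condition checked along the minimizer alone. Related results are in [2]–[5].

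That theorem cannot be proved as printed, because it is false (Example 5.2). A constraint that is inactive almost everywhere may still restrict the state if its slack is not bounded away from zero. We therefore impose the condition on the nearly active constraints as well, still only along the minimizer. No other hypothesis is strengthened, and every conclusion is retained. Proposition 5.3 shows that the change is forced. We do not claim that the corrected necessary conditions are new (compare [4]). The contributions are the proof and the identification of the exact correction.

Section II lists the tools. Section III reviews earlier proofs and credits the ideas we borrow. Section IV discusses the regularity assumption. The results are stated in Section V and proved in Section VI.

## II. PRELIMINARIES

We write $B$ for the closed unit ball and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors, and the positive part $g^+$, are understood componentwise. We abbreviate
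$$z=(x,u),\qquad \Phi=(b,g).$$
For functions of $(t,z)$, the symbols $\nabla$ and $\partial$ refer to $z$.

A *process* is a pair $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, that satisfies the constraints of $(P)$.

*Definition 2.1:* A process $\bar z=(\bar x,\bar u)$ is a *weak local minimizer* if, for some $\varepsilon>0$, no process with $|z(t)-\bar z(t)|\le\varepsilon$ a.e. has smaller cost.

A bar denotes evaluation at $(t,\bar z(t))$, and $\bar e=(\bar x(0),\bar x(1))$.

The limiting normal cone is $N_C$, the limiting subdifferential is $\partial$, and $\operatorname{co}\partial$ is the Clarke subdifferential. We use the following rules for locally Lipschitz functions $\phi,\psi$ and a closed set $S$ in a finite dimensional space [6], [7].

- If $a$ is a local minimizer of $\phi$ on $S$, then $0\in\partial\phi(a)+N_S(a)$.
- $\partial(\phi+\psi)\subset\partial\phi+\partial\psi$. If $\psi$ is $C^1$, then $\partial(\phi+\psi)=\partial\phi+\nabla\psi$.
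- $\partial(\lambda\phi)=\lambda\partial\phi$ for $\lambda\ge0$, and $\operatorname{co}\partial(-\phi)=-\operatorname{co}\partial\phi$.
- $\partial\phi\subset LB$ if $\phi$ is $L$-Lipschitz, and $N_S$, $\partial\phi$, $\operatorname{co}\partial\phi$ have closed graphs.

Besides basic integration theory, we need two general results.

*Ekeland's principle* [8]. Let $J\ge0$ be continuous on a complete metric space $(X,d)$, and let $J(\bar\xi)\le\alpha^2$ with $\alpha>0$. Then some $\xi$ with $d(\xi,\bar\xi)\le\alpha$ minimizes $J+\alpha\,d(\cdot,\xi)$ over $X$.

*Weak compactness and Mazur's lemma.* A bounded sequence in $L^2$ has a weakly convergent subsequence. If $w_j\to w$ weakly in $L^2$, there are convex combinations $\hat w_j$ of $\{w_i:i\ge j\}$ with $\hat w_j\to w$ a.e.

## III. UHI-TYPE CONDITIONS AND THEIR PROOFS

UHI-type conditions express the adjoint equation and stationarity in the control as one inclusion in the joint Clarke subdifferential with respect to $(x,u)$. For standard problems they are due to de Pinho and Vinter [9]. The hypotheses on the dynamics and the endpoints, labelled as in [1], refer to a process $\bar z$ and a number $\varepsilon>0$.

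**H1** Each $f(\cdot,z)$ is measurable. There is $K\in L^1$ such that, for a.e. $t$, $f(t,\cdot)$ is $K(t)$-Lipschitz on $\bar z(t)+\varepsilon B$.

**H3** $C$ is closed and $l$ is Lipschitz near $\bar e$.

We may assume $K\ge1$. The theorem in [1] lists H2, which concerns a control set absent from $(P)$. We read this as a misprint for H3.

The argument sketched in [1] has several layers. It introduces slack controls, applies the uniform implicit function theorem of [10], augments the state and invokes Ekeland's principle. It then applies the theorem of [9] to each perturbed problem before taking limits.

Clarke and de Pinho [4], and Li and Ye [5], treat more general constraints by reduction to Clarke's necessary conditions for differential inclusions [11]. Moreira and de Oliveira [12] pass to the limit in sequential optimality conditions, under additional complete continuity and weak semicontinuity hypotheses. For problems with pure state constraints, Ioffe [13] reduces to unconstrained minimization by means of relaxation and metric regularity.

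The proof below quotes no necessary condition for a dynamic problem. It also avoids implicit functions, existence theory for differential equations, relaxation, measurable selection theorems and subdifferentials of integral functionals. It combines three known devices:

- Ekeland's principle applied to a positive function built from a shifted cost. This goes back to Clarke (see [6]), and the version with a root of a sum of squares is used, for instance, in [14].
- Multipliers read off from a quadratic penalty, as in McShane [15].
- Decoupling, in which the state argument of the data becomes an independent measurable function. See Clarke [16], Ioffe and Rockafellar [17], and Vinter and Zheng [18].

Together they lead to a minimization over a Euclidean ball at each time. The simplification comes from one estimate for that problem, valid even on the boundary of the ball. It gives both nontriviality and the bounds on the multipliers.

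## IV. MIXED CONSTRAINTS

For $\eta\ge0$ let
$$\mathcal I_\eta(t)=\{i:\ \bar g_i(t)\ge-\eta\}.$$
Thus $\mathcal I_0(t)$ is the active set. Enlarged index sets of this kind are a familiar device (see, for example, [19]).

**HMF$_\eta$** There are $\kappa,K_1>0$ such that, for a.e. $t$,
$$\det\nabla_u\bar b(t)\nabla_u\bar b(t)^T\ge K_1$$
and some $h(t)\in\mathbb R^k$ with $|h(t)|\le1$ satisfies
$$\nabla_u\bar b(t)h(t)=0,\qquad \nabla_u\bar g_i(t)h(t)\le-\kappa\quad\text{for all } i\in\mathcal I_\eta(t).$$

Conditions on absent constraints are void. Hypothesis HMF of [1] is HMF$_0$ with $h$ measurable and of unit length. We need neither of these two requirements on $h$, nor the standing assumption $k\ge m_b+m_g$ of [1].

HMF$_0$ already implies HMF$_\eta$ for small $\eta>0$ when there are no inequality constraints, or when the negative values of the $\bar g_i$ are bounded away from zero. In general it does not. The need to impose regularity at limit points of the optimal process is known from the Dubovitskii-Milyutin theory [2], [20], and it also appears in the admissible cluster points of [4], [5].

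## V. MAIN RESULTS

The constraint functions satisfy the following.

**H4** Each $\Phi(\cdot,z)$ is measurable. There is $M>0$ such that, for a.e. $t$, $\Phi(t,\cdot)$ is $C^1$ on $\bar z(t)+\varepsilon B$ and $|\nabla\bar\Phi(t)|\le M$.

**H5** There is an increasing function $\theta$, with $\theta(s)\to0$ as $s\downarrow0$, such that for a.e. $t$
$$|\nabla\Phi(t,z)-\nabla\Phi(t,z')|\le\theta(|z-z'|)\quad\text{for all } z,z'\in\bar z(t)+\varepsilon B.$$

In [1], H4 also asks that $\bar g$ be bounded and that $\Phi$ have an integrable Lipschitz constant. We do not assume this, but our counterexamples satisfy it.

**Theorem 5.1:** Let $(\bar x,\bar u)$ be a weak local minimizer for $(P)$. Assume H1, H3, H4, H5, and HMF$_\eta$ for some $\eta>0$. Set
$$H(t,x,p,q,r,u)=p\cdot f(t,x,u)+q\cdot b(t,x,u)+r\cdot g(t,x,u).$$
Then there are $p\in W^{1,1}$, $q,r\in L^1$ and $\lambda\ge0$ such that

- (i) $\|p\|_{L^\infty}+\lambda\ne0$,
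- (ii) $(-\dot p(t),0)\in\operatorname{co}\partial_{x,u}H(t,\bar x(t),p(t),q(t),r(t),\bar u(t))$ a.e.,
- (iii) $r(t)\cdot\bar g(t)=0$ and $r(t)\le0$ a.e.,
- (iv) $(p(0),-p(1))\in N_C(\bar e)+\lambda\partial l(\bar e)$.

Moreover, for some integrable function $\beta$,
$$|q(t)|\le\beta(t)|p(t)|,\qquad |r(t)|\le\beta(t)|p(t)|\quad\text{a.e.}\tag{1}$$

The statement printed in [1] corresponds to $\eta=0$. It fails even for linear data.

*Example 5.2:* Minimize $-x(1)$ subject to
$$\dot x=u,\qquad x(0)=0,\qquad x+t-1\le0.$$
By continuity every process has $x(1)\le0$, so $(\bar x,\bar u)=(0,0)$ is a global minimizer. Hypotheses H1 and H3–H5 hold. The active set is empty for $t<1$, so HMF of [1] holds with $h\equiv1$.

The control component of (ii) gives $p\equiv0$, while (iv) gives $p(1)=\lambda$. This contradicts (i).

The empty active set is not essential. Add controls $u_2,u_3$ with constraints $u_2=0$ and $u_3\le0$. Then HMF holds with $h=(0,0,-1)$, and the contradiction is the same.

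Hypothesis HMF involves only the triple $(\nabla_u\bar b,\nabla_u\bar g,\bar g)$. In fact there is a counterexample for every triple that the printed statement admits and Theorem 5.1 excludes.

**Proposition 5.3:** Let $A(t)\in\mathbb R^{m_b\times k}$, $D(t)\in\mathbb R^{m_g\times k}$ and $\gamma(t)\in\mathbb R^{m_g}$ be bounded and measurable, with $\gamma\le0$. Suppose that $(A,D,\gamma)$, in the role of $(\nabla_u\bar b,\nabla_u\bar g,\bar g)$, satisfies HMF$_0$ but fails HMF$_\eta$ for every $\eta>0$. Then there is a problem $(P)$ with a weak local minimizer that has this triple, satisfies H1 and H3–H5, and admits no multipliers satisfying (i)–(iv).

So, for a bounded measurable triple satisfying HMF$_0$, the conclusions hold for all problems with that triple if and only if HMF$_\eta$ holds for some $\eta>0$. This says nothing about hypotheses that use further information, such as the conditions on a whole tube in [4].

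## VI. PROOFS

We first put the regularity assumption in dual form.

**Lemma 6.1:** Assume H4 and HMF$_\eta$, with $\eta\ge0$. There is $c\ge1$ such that, for a.e. $t$,
$$|(v,\mu)|\le c\,\big|(v,0)+\nabla\bar\Phi(t)^T\mu\big|$$
for all $v\in\mathbb R^n$ and all $\mu=(q,r)$ with $r\le0$ and $r_i=0$ for $i\notin\mathcal I_\eta(t)$.

*Proof:* Call the vector on the right $G$. Its scalar product with $(0,h(t))$ is at least $\kappa|r|$, so $\kappa|r|\le|G|$. The singular values of $\nabla_u\bar b(t)$ are at most $M$ and their product is at least $\sqrt{K_1}$. The control component of $G$ therefore gives
$$\sqrt{K_1}\,M^{1-m_b}|q|\le|G|+M|r|.$$
The state component gives $|v|\le|G|+M|\mu|$. ∎

### Proof of Theorem 5.1

Fix $\rho\in(0,\varepsilon)$ so small that $\bar z$ is optimal among processes with values in $Z(t):=\bar z(t)+\rho B$, that $l$ is Lipschitz on $\bar e+\rho B$, and that
$$\theta(\rho)\le\frac1{8c},\qquad (M+\theta(\rho))\rho\le\eta .$$
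On $Z(t)$ the map $\Phi(t,\cdot)$ has Lipschitz constant $M+\theta(\rho)$. Hence
$$g_i(t,\cdot)<0\ \text{ on } Z(t)\quad\text{for } i\notin\mathcal I_\eta(t).\tag{2}$$
This is the only use of $\eta>0$.

**Step 1: We penalize the constraints and define the multipliers.**

Let $X$ consist of the pairs $\xi=(e,z)$, where $e=(e_0,e_1)\in C\cap(\bar e+\rho B)$ and $z=(x,u)$ is measurable with $z(t)\in Z(t)$ a.e. Here $x$, like $u$, is merely measurable. The space $X$ is complete for the metric
$$d(\xi,\xi')=|e-e'|+\int_0^1K|z-z'|\,dt .$$
To each $\xi$ attach the arc
$$y(t)=e_0+\int_0^tf(s,z(s))\,ds .$$
By H1, $\|y-y'\|_{L^\infty}\le d(\xi,\xi')$. The arc attached to $\bar\xi=(\bar e,\bar z)$ is $\bar x$.

For $0<\alpha\le\rho/(4c)$ set
$$\Gamma(t,y,z)=|x-y|^2+|b(t,z)|^2+|g^+(t,z)|^2,$$
$$J(\xi)=\Big(\big[(l(e)-l(\bar e)+\alpha^2)^+\big]^2+|e_1-y(1)|^2+\int_0^1K\,\Gamma(t,y,z)\,dt\Big)^{1/2}.$$
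The residuals $x-y$, $b$, $g^+$ are bounded on $X$ and Lipschitz in $(y,z)$, uniformly in $t$. So $J$ is continuous. Also $J(\bar\xi)=\alpha^2$.

Moreover $J>0$ on $X$. If $J(\xi)=0$, then $x=y$ a.e., and $(y,u)$ is a process with values in $Z(t)$ and cost at most $l(\bar e)-\alpha^2$, which is impossible.

From now on $\xi=(e,z)$ is the point given by Ekeland's principle, $y$ is its arc, and $R=J(\xi)>0$. In particular $d(\xi,\bar\xi)\le\alpha$ and $\|y-\bar x\|_{L^\infty}\le\alpha$. Define $\lambda$, $p\in W^{1,1}$ and $\mu=(q,r)$ by
$$\lambda=\frac{(l(e)-l(\bar e)+\alpha^2)^+}{R},\qquad p(1)=\frac{e_1-y(1)}{R},$$
$$w:=(\dot p,q,r)=-\frac KR\,\big(x-y,\ b(t,z),\ g^+(t,z)\big).\tag{3}$$
By the definition of $R$,
$$\lambda^2+|p(1)|^2+\int_0^1\frac{|w|^2}{K}\,dt=1.\tag{4}$$

**Step 2: We separate the endpoints and the times.**

Let $\xi'=(e',z')\in X$ and $\delta=d(\xi,\xi')$, and write $\Delta$ for increments from $\xi$ to $\xi'$. We have
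$$\Gamma(t,y',z')=\Gamma(t,y,z')-2(x-y)\cdot\Delta y-2\Delta x\cdot\Delta y+|\Delta y|^2 .$$
The last two terms, integrated against $K$, are $O(\delta^2)$. Now use $J(\xi')-R\le(J(\xi')^2-R^2)/(2R)$, together with the inequality $[(s+\tau)^+]^2\le(s^++\tau)^2$ for the cost term. With $\alpha$ fixed, this gives
$$
\begin{aligned}
J(\xi')-R\le{}&\lambda\,\Delta l+p(1)\cdot(\Delta e_1-\Delta y(1))+\int_0^1\dot p\cdot\Delta y\,dt\\
&+\int_0^1\frac K{2R}\big[\Gamma(t,y,z')-\Gamma(t,y,z)\big]dt+O(\delta^2).
\end{aligned}
$$
Integration by parts yields
$$\int_0^1\dot p\cdot\Delta y\,dt-p(1)\cdot\Delta y(1)=-p(0)\cdot\Delta e_0-\int_0^1p\cdot\Delta f\,dt .$$
By Ekeland's principle $J(\xi')-R\ge-\alpha\delta$, and the remainder $O(\delta^2)$ is at most $\alpha\delta$ for small $\delta$. Hence, for all $\xi'$ near $\xi$,
$$E(e')-E(e)+\int_0^1\big[\Lambda(t,z'(t))-\Lambda(t,z(t))\big]dt\ge0,\tag{5}$$
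where
$$E(e')=\lambda l(e')-p(0)\cdot e_0'+p(1)\cdot e_1'+2\alpha|e'-e|,$$
$$\Lambda(t,\zeta)=\frac{K(t)}{2R}\Gamma(t,y(t),\zeta)-p(t)\cdot f(t,\zeta)+2\alpha K(t)|\zeta-z(t)| .$$

Take $z'=z$ in (5). Since $|e-\bar e|<\rho$, the point $e$ is a local minimizer of $E$ on $C$. Therefore
$$(p(0),-p(1))\in\lambda\partial l(e)+N_C(e)+2\alpha B.\tag{6}$$

Next take $e'=e$ and fix $a\in\rho B$. Suppose that $\Lambda(t,\bar z(t)+a)<\Lambda(t,z(t))$ on a set of positive measure. Replacing $z$ by $\bar z+a$ on a subset of small positive measure would violate (5). Letting $a$ run through a countable dense subset of $\rho B$, we conclude by continuity that
$$z(t)\ \text{minimizes}\ \Lambda(t,\cdot)\ \text{over}\ Z(t)\quad\text{for a.e. } t.\tag{7}$$

**Step 3: We bound the multipliers pointwise.**

Fix $t$ outside the exceptional null sets and omit it from the notation. The first term of $\Lambda$ is $C^1$. By (3), its gradient at $z$ is $-G$, where
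$$G=(\dot p,0)+\nabla\Phi(z)^T\mu .$$
If $z$ is interior to $Z$, then (7) gives
$$-G\in\operatorname{co}\partial(p\cdot f)(z)+2\alpha KB.\tag{8}$$

The following estimate holds whether or not $z$ is interior. The last two terms of $\Lambda$ together have Lipschitz constant $L=K(|p|+2\alpha)$. Moving from $z$ towards any $\zeta\in Z$, we get from (7) that $G\cdot(\zeta-z)\le L|\zeta-z|\le2\rho L$. Maximizing over $\zeta$ gives
$$\rho|G|\le2\rho L+G\cdot(z-\bar z).$$

By (3) and the feasibility of $\bar z$,
$$\dot p\cdot(x-y)\le0,\qquad \mu\cdot\Phi(z)\le0\le\mu\cdot\Phi(\bar z).$$
By H5, $\nabla\Phi(z)(z-\bar z)$ differs from $\Phi(z)-\Phi(\bar z)$ by at most $\rho\theta(\rho)$. Consequently
$$G\cdot(z-\bar z)\le\dot p\cdot(y-\bar x)+\rho\theta(\rho)|\mu|\le(\alpha+\rho\theta(\rho))|w| .$$

By (2) and (3), Lemma 6.1 applies to $w$. With H5 and the choice of $\rho$ and $\alpha$, it yields
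$$\frac{|w|}c\le|G|+\theta(\rho)|w|\le2L+\Big(\frac\alpha\rho+2\theta(\rho)\Big)|w|\le2L+\frac{|w|}{2c}.$$
Thus
$$|w(t)|\le4cK(t)\big(|p(t)|+2\alpha\big)\quad\text{a.e.}\tag{9}$$

**Step 4: We take limits.**

Let $\alpha_j\downarrow0$ and attach the index $j$ to the objects above. Symbols without an index now denote limits. The endpoint pairs converge to $\bar e$. Since $d(\xi_j,\bar\xi)\to0$ and (4) holds, we may pass to a subsequence along which

- $z_j\to\bar z$ a.e.,
- $\lambda_j\to\lambda\ge0$ and $p_j(1)$ converges,
- $w_j/\sqrt K\to w/\sqrt K$ weakly in $L^2$.

As $\sqrt K\in L^2$, the function $w$ is integrable. Define $p,q,r$ by $(\dot p,q,r)=w$ and $p(1)=\lim p_j(1)$. Testing against $\sqrt K\,\mathbf 1_{[t,1]}$ shows that $p_j(t)\to p(t)$ for every $t$. Also $|p_j(t)|\le1+\|K\|_{L^1}^{1/2}$, by (4) and the Cauchy-Schwarz inequality.

Condition (iv) is the limit of (6), because $\partial l$ is locally bounded and $\partial l$ and $N_C$ have closed graphs. Inserting (9) in (4) and using dominated convergence, we find
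$$1\le\lambda^2+|p(1)|^2+16c^2\int_0^1K|p|^2dt,$$
which proves (i).

Finally, let $W(t)$ be the closed convex set of vectors $(v,q',r')$ such that
$$(-v,0)-\nabla\bar\Phi(t)^T(q',r')\in\operatorname{co}\partial(p(t)\cdot f)(t,\bar z(t)),$$
$$r'\le0,\qquad r'\cdot\bar g(t)=0,\qquad |(v,q',r')|\le4cK(t)|p(t)| .$$
For a.e. $t$ the sequence $w_j(t)$ is bounded by (9). Each of its cluster points lies in $W(t)$, for the following reasons.

- For large $j$, $z_j(t)$ is interior to $Z(t)$, so (8) holds. Replacing $p_j(t)\cdot f$ by $p(t)\cdot f$ there costs an error of at most $K(t)|p_j(t)-p(t)|$. The inclusion then follows from the closed graph property.
- By (3), $r_j(t)\le0$. If $\bar g_i(t)<0$, the $i$th component of $r_j(t)$ vanishes for large $j$.
- The norm bound is the limit of (9).

Hence the distance from $w_j(t)$ to $W(t)$ tends to zero. The distance to a convex set is a convex function, so Mazur's lemma gives $w(t)\in W(t)$ a.e. Since $\Phi(t,\cdot)$ is $C^1$, this proves (ii), (iii) and (1), with $\beta=4cK$. ∎

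### Proof of Proposition 5.3

Take $n=1$ and $C=\mathbb R^2$, and minimize $-x(1)$ subject to
$$\dot x=0,\qquad A(t)u=0,\qquad \gamma_i(t)+D_i(t)u+x\le0\quad(i=1,\dots,m_g),$$
where $D_i$ is the $i$th row of $D$. The process $\bar z=0$ has the prescribed triple and satisfies H1 and H3–H5.

Suppose that some process has constant state $x>0$ and $|u(t)|\le1$ a.e. Then $A(t)u(t)=0$, and $D_i(t)u(t)\le-x/2$ for $i\in\mathcal I_{x/2}(t)$. So HMF$_{x/2}$ holds with $h=u$, contrary to assumption. Therefore $\bar z$ is a weak local minimizer.

Now let $(\lambda,p,q,r)$ satisfy (ii)–(iv). Condition (ii) reads $(\dot p,0)+\nabla\bar\Phi^T(q,r)=0$. By (iii), $r\le0$ and $r_i=0$ for $i\notin\mathcal I_0(t)$. Lemma 6.1 with $\eta=0$ gives $\dot p=0$. Condition (iv) gives $p(0)=0$ and $p(1)=\lambda$. Hence $p\equiv0$ and $\lambda=0$, and (i) fails. ∎
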